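\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,algorithm,float}
\usepackage[shortlabels]{enumitem}
\newfloat{procedure}{tbp}{lop}
\floatname{procedure}{Procedure}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Bundle-Level Method That Is Nearly Optimal for Every Pointwise Smoothness Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lan, Ouyang and Zhang showed that a bundle-level method solves unconstrained convex problems with the optimal complexity of every H\"older class, without knowing the class. We prove a complexity bound that needs no smoothness hypothesis and contains theirs as a special case. It is stated in terms of moduli that measure how fast the objective can increase near a point once $m$ directions have been discarded. The directions, their number and the remaining smoothness may all change from point to point, and the best trade-off between them is taken separately at each point. The bound is attained by the ellipsoidal prox-level (EPL) method, whose only inputs are a starting point and a tolerance. We also construct a single family of hard functions which shows that the bound is optimal among deterministic methods, up to logarithmic factors, for every class defined by bounding these moduli with functions of between linear and quadratic growth. As a further consequence, the method can be slow on a convex function only if a staircase function of Nemirovski's type supports that function from below.
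\end{abstract}

\section{Introduction}\label{secIntro}
Let $f:\R^n\to\R$ be convex, and let $X\subseteq\R^n$ be a closed convex set, for example the whole space or a ball. We study the convex programming (CP) problem
\begin{equation}\label{problem}
f^*:=\min_{x\in X}f(x),
\end{equation}
which is assumed to have a solution. For a starting point $\bar x\in X$, let $x^*$ be the nearest solution and put $D^*:=\|\bar x-x^*\|$. Norms of vectors are Euclidean, and $B(x,R)$ is the closed ball of radius $R$ around $x$. An oracle call at $x$ returns $f(x)$ and a subgradient $f'(x)$. We count the calls needed to find an $\epsilon$-solution, that is, a point $y\in X$ with $f(y)\le f^*+\epsilon$.

Chen, Lan, Ouyang and Zhang \cite{CLOZ} consider $X=\R^n$ and assume that, for some $M>0$ and $\rho\in[0,1]$,
\begin{equation}\label{holder}
f(x')-f(x)-\ip{f'(x)}{x'-x}\le\frac{M}{1+\rho}\|x'-x\|^{1+\rho}
\end{equation}
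for all $x,x'\in B(\bar x,4D^*)$. Their fast accelerated prox-level (FAPL) method, combined with a search for the radius, has complexity
\begin{equation}\label{oldbound}
\cO\Big(1+\big(M(D^*)^{1+\rho}/\epsilon\big)^{\frac{2}{1+3\rho}}\Big)
\end{equation}
and does not use $M$ or $\rho$. This is optimal for each H\"older class. These classes are coarse, however. One kink, in one direction and at one point, forces $\rho=0$, and \eqref{oldbound} then ignores all other regularity of $f$. Our aim is to replace \eqref{oldbound} by a bound that is sensitive to this regularity and is still attained by a single method. We first recall what is known.

\subsection{Uniformly optimal level methods}
Level methods go back to Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}. Lan \cite{Lan} accelerated them and obtained optimality for all H\"older classes on compact sets, and Nesterov \cite{Nes} gave a universal gradient method with the same rates. Since \cite{CLOZ}, adaptivity has been extended in several ways. Jiang, Tang and Zhang \cite{JTZ} give anytime parameter-free level methods that also exploit unknown growth. Kuruzov et al.\ \cite{KVDG} adapt to smoothness and growth at every level of the objective, and Zoll and Grimmer \cite{ZG} treat general inexact smoothness. In these works smoothness is an upper bound that holds in all directions.

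\subsection{Partial smoothness and cutting planes}
The $\mathcal{VU}$-theory \cite{LOS} rests on the fact that many nonsmooth functions are smooth along a subspace. Davis and Jiang \cite{DJ} use such structure to obtain nearly linear local convergence. Global bounds are known when the domain is covered by $k$ unknown $L$-smooth pieces. After the work of Zhang and Sra \cite{ZS}, Lin and Zhang \cite{LZ1,LZ2} obtained accelerated rates for this class, such as $\cO(k\sqrt{L/\mu}\log(1/\epsilon))$ under quadratic growth with modulus $\mu$. Their bounds are $k$ times the smooth rates, and the user must choose a bundle size of at least $k$.

Cutting-plane methods, such as the method of inscribed ellipsoids \cite{TKE}, need no smoothness but pay for the dimension. Gladin \cite{Gla} adapts the working dimension to the observed subgradients. Obozov and Gasnikov \cite{OG} combine a regularized determinant with accelerated query points, and find the optimal complexity of smooth and of Lipschitz problems in every dimension when the class parameters are known.

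\subsection{Contribution of this paper}
For $y\in\R^n$, an integer $m\ge1$ and $\tau>0$, define the \emph{modulus of $f$ at $y$ in codimension $m$} by
\begin{equation}\label{omega}
\omega_m(y,\tau):=\min_{\dim W\le m}\ \max\{f(y+u)-f(y):\ u\perp W,\ \|u\|\le\tau\},
\end{equation}
where $W$ ranges over linear subspaces. It is nonnegative, and $\omega_m(y,\tau)/\tau$ is nondecreasing in $\tau$ by convexity. We fix $\epsilon>0$ with $f(\bar x)>f^*+\epsilon$, let $G$ be the largest norm of a subgradient on $B(\bar x,3D^*)$, and set
\[
\Omega:=\{y\in X\cap B(\bar x,3D^*):f(y)>f^*+\epsilon\},\qquad
\Lambda:=\log(2+GD^*/\epsilon).
\]
For an integer $k\ge1$ and a real number $N\ge k$, let
\begin{equation}\label{defE}
\cE_k(N):=\sup_{y\in\Omega}\ \min_{1\le m\le k}\ \frac Nm\,\omega_m\Big(y,\frac{mD^*}{N^{3/2}}\Big),
\end{equation}
and let $\cN$ be the least positive integer $N$ with $\cE_N(N)\le\epsilon$. Since $\omega_n=0$, we have $\cN\le n$ for every convex function. There are three main results.

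The first is an upper bound for each individual function (Theorem~\ref{thmMain}). The EPL method, given only $\bar x$ and $\epsilon$, finds an $\epsilon$-solution in
\[
\cO\big(\cN\log(2\cN)\,\Lambda\big)
\]
calls. A refined form of this bound gives \eqref{oldbound} with no logarithmic loss. More generally, suppose that each $y\in\Omega$ has its own codimension $m_y\le k$, constant $M_y$ and exponent $\rho_y$, with $\omega_{m_y}(y,\tau)\le M_y\tau^{1+\rho_y}$. Then the number of calls is
\begin{equation}\label{pointwise}
\cO\bigg(\log(2k)\bigg[k\Lambda+\sup_{y\in\Omega}
\Big(\frac{m_y^{\rho_y}M_y(D^*)^{1+\rho_y}}{\epsilon}\Big)^{\frac{2}{1+3\rho_y}}\bigg]\bigg).
\end{equation}

The second is a lower bound (Theorem~\ref{thmLower}). One may prescribe a bound on $\omega_m$, of between linear and quadratic growth, for every $m$ at once, and let each point choose from any collection of such prescriptions. For every resulting class, formula \eqref{defE} gives the deterministic minimax complexity up to logarithmic factors. The order of the supremum and the minimum in \eqref{defE} matters. Describing the whole domain by one sequence of moduli can lose a polynomial factor, as we show at the end of Section~\ref{secLower}.

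The third identifies the obstruction to fast convergence (Corollary~\ref{corStair}). Either the method succeeds in $\cO(N\log(2N)\Lambda)$ calls, or $f$ is supported from below at a point of $\Omega$ by a staircase of $N+1$ affine functions, of the type used in Nemirovski's lower bound \cite{Nem}.

These results concern oracle complexity. The EPL method keeps all cuts, and we assume that its convex subproblems are solved exactly. They are considerably more expensive than the subproblems of FAPL.

\subsection{Organization of the paper}
Section~\ref{secOuter} reduces \eqref{problem} to a sequence of gap reductions on balls. Section~\ref{secEPL} presents the EPL method, its analysis and some applications. Section~\ref{secLower} proves the lower bound. All constants hidden in $\cO(\cdot)$ are absolute, and $\log$ is the natural logarithm.

\section{Solving CP problems through gap reduction on balls}\label{secOuter}
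The method maintains an incumbent $y\in X$ and the bundle of all cuts
\[
h_j(x):=f(x_j)+\ip{g_j}{x-x_j},\qquad g_j:=f'(x_j),
\]
obtained so far. Their maximum is the model $\underline f\le f$. A zero subgradient identifies a minimizer, so we assume that all $g_j\ne0$.

Suppose that a gap reduction procedure $\cG(R,\delta)$ updates the incumbent and the bundle, and has the following properties when started with $y\in X\cap B(\bar x,9R/4)$.
\begin{enumerate}[(P1)]
\item All query points and incumbents lie in $X\cap B(\bar x,9R/4)$, and $f(y)$ never increases.
\item On termination, $\underline f>f(y)-2\delta$ on $X\cap B(\bar x,R)$.
\end{enumerate}
As in \cite{CLOZ}, we work on growing balls around $\bar x$. Here the model decides when the ball should grow.

\begin{algorithm}[H]
\caption{The outer scheme}\label{algOuter}
\begin{enumerate}[1.,start=0]
\item Call the oracle at $\bar x$. Set $y=\bar x$, $\gamma=\|f'(\bar x)\|/32$ and $R=\epsilon/(32\gamma)$.
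\item Run $\cG(R,\delta)$ with $\delta=\gamma R$.
\item If $\underline f>f(y)$ on $X\cap B(\bar x,7R/8)$, set $R\leftarrow8R/7$. Otherwise set $\gamma\leftarrow\gamma/2$ and then $R\leftarrow\max\{R,\epsilon/(32\gamma)\}$. Go to step 1.
\end{enumerate}
\end{algorithm}

One execution of step 1 is a \emph{phase}. Like the unconstrained scheme of \cite{CLOZ}, the algorithm has no stopping test. All statements about its execution refer to the part of the run before the incumbent first becomes an $\epsilon$-solution. We write $\nu:=32\gamma D^*/\epsilon$.

\begin{lemma}\label{lemOuter}
If {\rm(P1)} and {\rm(P2)} hold, then so do the following statements.
\begin{enumerate}[a)]
\item In every phase, $\nu>1$ and $D^*/\nu\le R\le4D^*/3$. In particular, $y\in\Omega$ and $\|g_j\|\le G$ for all $j$.
\item The value $f(y)$ decreases by at most $72\delta$ during a phase.
\item There are $\cO(\Lambda)$ phases, and $\cO(1+\log\nu)$ of them have any given value of $\nu$.
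\end{enumerate}
\end{lemma}

\begin{proof}
We prove a) by induction, together with the claim that at the start of each phase
\begin{equation}\label{cone}
f(x)\ge f(y)-32\gamma\max\{R/8,\|x-\bar x\|\},\qquad x\in X.
\end{equation}
Initially \eqref{cone} follows from the subgradient inequality. That inequality also gives $\epsilon<32\gamma D^*$, so $\nu>1$ and $R=D^*/\nu<D^*$.

Suppose that the test in step 2 succeeds. Since $\underline f(x^*)\le f(y)$, we have $D^*>7R/8$. The new radius is therefore below $64D^*/49<4D^*/3$, and the other claims persist.

If the test fails, there is $w\in X\cap B(\bar x,7R/8)$ with $\underline f(w)\le f(y)$. For $x\in X$, put $t=R/\max\{R,8\|x-\bar x\|\}$. Then $(1-t)w+tx\in X\cap B(\bar x,R)$, so (P2) and convexity give
\[
f(y)-2\gamma R<(1-t)f(y)+tf(x).
\]
This is \eqref{cone} with the halved $\gamma$ and the old $R$. Taking $x=x^*$ and using $R/8\le D^*$ shows that the new $\nu$ exceeds $1$. The new radius $\max\{R,D^*/\nu\}$ thus satisfies a), and enlarging $R$ preserves \eqref{cone}. The last sentence of a) follows from (P1), because $9R/4\le3D^*$.

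Part b) follows from \eqref{cone} and (P1). For c), note that $\nu$ starts at a value $\nu_1\le GD^*/\epsilon$ and $R$ starts at $D^*/\nu_1$. Each phase halves $\nu$ or multiplies $R$ by $8/7$, and $R$ never decreases. Both counts now follow from a).
\end{proof}

\section{The ellipsoidal prox-level method}\label{secEPL}
We describe the gap reduction procedure in Subsection~\ref{secProc} and study its subproblem in Subsection~\ref{secSub}. The complexity analysis is in Subsection~\ref{secComp}, and applications follow in Subsection~\ref{secApp}.

\subsection{The gap reduction procedure}\label{secProc}
The procedure keeps a prox-center $c$, a budget $N$, and a guess $m$ of the codimension appropriate at $y$. Both $N$ and $m$ are powers of two. We put
\begin{equation}\label{params}
\bar m:=m\log_2(2m),\qquad \sigma:=\frac{R}{16\sqrt N},\qquad
T:=\frac N{\bar m},\qquad \alpha:=\frac1{1+T},
\end{equation}
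and maintain $\bar m\le N$, so that $T\ge1$. For each cut let
\[
e_j:=f(y)-h_j(y)\ge0,\qquad s_j(w):=f(y)-\delta-h_j(w)+Te_j.
\]
Then
\begin{equation}\label{slack}
\alpha s_j(w)=f(y)-\alpha\delta-h_j\big((1-\alpha)y+\alpha w\big).
\end{equation}
Thus all $s_j(w)$ are nonnegative exactly when the model predicts that a step of relative length $\alpha$ toward $w$ gains at least $\alpha\delta$. For a symmetric positive definite matrix $A$, let
\[
V(A):=\tfrac12\tr(A^2-I)-\log\det A\ge0.
\]
The subproblem is the convex program
\begin{equation}\label{sub}
\Phi:=\min_{w\in X,\ A\succ0}\Big\{\frac{\|w-c\|^2}{2\sigma^2}+V(A):\
\|Ag_j\|\le\frac{s_j(w)}\sigma\ \text{ for all }j\Big\}.
\end{equation}
We denote its solution by $(z,H)$ and a vector of Lagrange multipliers by $\lambda\ge0$, and set
\begin{equation}\label{abd}
a:=\frac{\|z-c\|^2}{2\sigma^2},\qquad
b:=\frac1\sigma\sum_j\lambda_j(\delta+Te_j),\qquad
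d:=\sum_j\lambda_j\|Hg_j\|.
\end{equation}

\begin{procedure}[H]
\caption{The EPL gap reduction procedure $\cG_{EPL}(R,\delta)$}
\begin{enumerate}[1.,start=0]
\item Set $c=\bar x$ and $N=m=1$.
\item If $\underline f>f(y)-2\delta$ on $X\cap B(\bar x,R)$, \textbf{terminate}.
\item Solve \eqref{sub} with the current data and compute $a,b,d$.
\item If $a+b>2d+1$, set $c\leftarrow z$ (a \emph{shift}) and go to step 2.
\item If $d\le m$, go to step 5. Otherwise double $m$; if this makes $\bar m>N$, double $N$ and set $m=1$; then go to step 2.
\item Call the oracle at $x=(1-\alpha)y+\alpha z$ and add the cut to the bundle. If $f(x)\le f(y)-\alpha\delta$, set $y\leftarrow x$ and $m\leftarrow1$ (a \emph{serious} call). Otherwise the call is \emph{null}. Go to step 1.
\end{enumerate}
\end{procedure}

The EPL method is Algorithm~\ref{algOuter} with $\cG=\cG_{EPL}$.

Some comments on the design may help. The constraints of \eqref{sub} inscribe the ellipsoid $w+\sigma AB(0,1)$ in a polyhedron, as in \cite{TKE}. The objective is the relative entropy between two Gaussian distributions. Minimizing it under constraints of this form is familiar from confidence-weighted learning \cite{CDP}, and a related potential appears in \cite{OG}. Keeping $y$ fixed during several calls is also a feature of \cite{LZ1}. The adaptivity comes from steps 3 and 4. The number $d$ measures in how many directions the cuts have squeezed the ellipsoid. The step $\alpha$ is chosen roughly proportional to this number, so that a point with many bad directions is paid for by a long step.

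\begin{lemma}\label{lemBasic}
The following statements hold for one execution of $\cG_{EPL}$.
\begin{enumerate}[a)]
\item In step 2, problem \eqref{sub} has a unique solution and admits multipliers. They satisfy $\lambda_js_j(z)=\sigma\lambda_j\|Hg_j\|$ and
\begin{gather}
\frac1\sigma\sum_j\lambda_js_j(w)\le d+\frac{\ip{z-c}{w-z}}{\sigma^2},\qquad w\in X,\label{kktw}\\
H^{-2}-I=\sum_j\frac{\lambda_j}{\|Hg_j\|}\,g_jg_j^T.\label{kktA}
\end{gather}
\item As long as $N\le\bar N$, the sum of $a+1$ over all shifts made so far is at most $256\bar N$.
\item In step 5 we have $d\le m$, $a+b\le3m$ and $z\in X\cap B(\bar x,9R/4)$. Properties {\rm(P1)} and {\rm(P2)} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any time before termination. The latest test in step 1 provides $\tilde x\in X\cap B(\bar x,R)$ with $\underline f(\tilde x)\le f(y)-2\delta$. Earlier models were no larger and earlier values $f(y)$ were no smaller. Hence, in every subproblem of this execution so far,
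\begin{equation}\label{comparator}
s_j(\tilde x)\ge\delta+Te_j>0.
\end{equation}
So $(\tilde x,tI)$ is a Slater point for small $t>0$. The objective is strictly convex and has compact sublevel sets in $X\times\{A\succ0\}$. This gives the solution, the multipliers and complementarity. Optimality of $z$ in the Lagrangian is \eqref{kktw}. Differentiating the Lagrangian with respect to the variable $A^2$ gives \eqref{kktA}.

By \eqref{kktw} and \eqref{comparator}, $\ip{z-c}{\tilde x-z}\ge\sigma^2(b-d)$. At a shift, therefore,
\[
\|c-\tilde x\|^2-\|z-\tilde x\|^2\ge2\sigma^2(a+b-d)\ge\sigma^2(a+1).
\]
Summing, and using $\|\bar x-\tilde x\|\le R$ and \eqref{params}, proves b). It also shows that $\|c-\tilde x\|\le R$, so $c\in B(\bar x,2R)$.

In step 5 we have $d\le m$ and $a+b\le2d+1\le3m$. Hence $\|z-c\|\le\sigma\sqrt{6m}\le R/4$. Property (P1) follows by convexity, and (P2) is the termination test.
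\end{proof}

\subsection{Properties of the subproblem}\label{secSub}
For a solved subproblem, write $S(A):=\sum_j\lambda_j\|Ag_j\|$.

\begin{lemma}\label{lemSub}
The solution of \eqref{sub} has the following properties.
\begin{enumerate}[a)]
\item If $P$ is the orthogonal projector onto $W^\perp$, then $d\le\dim W+\sum_j\lambda_j\|Pg_j\|$.
\item If $d\le m$, then $V(H)\le V(A)+m\log(1+S(A)/m)$ for every $A\succ0$.
\item Suppose that a cut whose slack satisfies $s(z)<0$ is added, and that the problem remains feasible. Then $\Phi$ increases by at least $1/10$.
\item Replacing $c$ by $z$ decreases $\Phi$ by at most $2a$. Decreasing $T$ does not decrease $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums are over the indices with $\lambda_j>0$. Put $p_j=\lambda_j\|Hg_j\|$ and $u_j=Hg_j/\|Hg_j\|$. By \eqref{kktA},
\begin{equation}\label{john}
\sum_jp_ju_ju_j^T=I-H^2,\qquad H\preceq I,\qquad d=\sum_jp_j=\tr(I-H^2).
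\end{equation}

a) We have $\tr[(I-P)(I-H^2)]\le\dim W$. Multiplying \eqref{kktA} on the left by $PH^2$ and taking traces gives
\[
\tr[P(I-H^2)]=\sum_j\lambda_j\ip{HPg_j}{u_j}\le\sum_j\lambda_j\|Pg_j\|.
\]

b) Let $Z=(H^{-1}A^2H^{-1})^{1/2}$. Then $\|Ag\|=\|ZHg\|$ for all $g$, and
\begin{equation}\label{Vdiff}
V(A)-V(H)=\tfrac12\tr[H^2(Z^2-I)]-\tr\log Z.
\end{equation}
Concavity of the logarithm gives $\log\|Zu_j\|\ge u_j^T(\log Z)u_j$. With \eqref{john}, this yields
\begin{equation}\label{logineq}
V(A)-V(H)+\sum_jp_j\log\|Zu_j\|\ge\tr\big[H^2\big(\tfrac12(Z^2-I)-\log Z\big)\big]\ge0.
\end{equation}
If $d=0$, then $H=I$ and b) is trivial. Otherwise Jensen's inequality bounds the sum in \eqref{logineq} by $d\log(S(A)/d)$. This is at most $m\log(1+S(A)/m)$, since $t\mapsto t\log(1+S(A)/t)$ is nondecreasing.

c) Let $(w,A)$ solve the enlarged problem, let $\Delta$ be the increase of $\Phi$, and define $Z$ as above. Put
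\[
v=\frac{w-z}{\sigma},\qquad q=\|H^{-1}v\|,\qquad
r_j=\frac{s_j(w)}{s_j(z)}=1-\ip{u_j}{H^{-1}v}.
\]
Feasibility gives $r_j\ge\|Zu_j\|>0$, and \eqref{kktw} gives
\begin{equation}\label{gain}
\Delta\ge\tfrac12\|v\|^2+\sum_jp_j(r_j-1)+V(A)-V(H).
\end{equation}
We estimate the right side in two ways. First, $|r_j-1|\le q$, so $r_j-1-\log r_j\ge(r_j-1)^2/(2+2q)$. By \eqref{logineq} and \eqref{john},
\[
\Delta\ge\frac{\|v\|^2+\sum_jp_j\ip{u_j}{H^{-1}v}^2}{2(1+q)}=\frac{q^2}{2(1+q)}.
\]
This exceeds $1/10$ if $q\ge3/5$. Second, inserting $r_j\ge u_j^TZu_j$ and \eqref{Vdiff} into \eqref{gain} gives
\[
\Delta\ge\tr(Z-I-\log Z)+\tfrac12\tr[H^2(Z-I)^2]\ge\tr(Z-I-\log Z).
\]
The gradient $g$ of the new cut satisfies $\|ZHg\|\le s(w)/\sigma<-\ip gv\le q\|Hg\|$. So $Z$ has an eigenvalue below $q$. If $q<3/5$, it follows that $\Delta\ge\log(5/3)-2/5>1/10$.

d) The matrix $H$ minimizes $V+S$. For feasible $(w,A)$, inequality \eqref{kktw} therefore gives $V(A)\ge V(H)-\ip{z-c}{w-z}/\sigma^2$. Adding $\|w-z\|^2/(2\sigma^2)$ and completing the square bounds the new optimal value below by $V(H)-a=\Phi-2a$. Finally, decreasing $T$ shrinks the feasible set, because $e_j\ge0$.
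\end{proof}

\subsection{Complexity of the EPL method}\label{secComp}
Fix an integer $k\ge1$. Let $\nu_s$ be the value of $\nu$ in phase $s$, and suppose that real numbers $N_s$ satisfy
\begin{equation}\label{Ns}
N_s\ge k,\qquad \cE_k(N_s)\le\nu_s\epsilon.
\end{equation}
Put $\bar N_s:=128N_s\log_2(2k)$. These quantities are used only in the analysis. We shall repeatedly use the inequality
\begin{equation}\label{mlog}
m\log Q=m\log m+m\log(Q/m)\le\bar m+Q,\qquad Q>0.
\end{equation}
The moduli of $f$ enter only through the next lemma.

\begin{lemma}\label{lemBudget}
Throughout phase $s$ we have $N\le\bar N_s$. At each oracle call of that phase, $\Phi\le k\log(G/\gamma)+9\bar N_s$.
\end{lemma}

\begin{proof}
The incumbent $y$ lies in $\Omega$. By \eqref{Ns} and $\nu_s\epsilon=32\gamma D^*$, there is $m_0\le k$, depending on $y$, such that
\[
\frac{\omega_{m_0}(y,\tau_0)}{\tau_0}\le32\gamma\sqrt{N_s},\qquad \tau_0:=\frac{m_0D^*}{N_s^{3/2}}.
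\]
Let $W$ attain the minimum in \eqref{omega} at radius $\tau_0$, and let $P$ project onto $W^\perp$. By convexity, $f(y+u)-f(y)\le32\gamma\sqrt{N_s}\|u\|$ for $u\perp W$ with $\|u\|\le\tau_0$. Applying $h_j(y+u)\le f(y+u)$ with $u$ parallel to $Pg_j$, we get
\begin{equation}\label{width}
\|Pg_j\|\le e_j/\tau+32\gamma\sqrt{N_s},\qquad 0<\tau\le\tau_0.
\end{equation}
This holds for every cut, wherever it was generated.

Suppose that $N\ge\bar N_s/2$, and consider the power of two $m\in[3m_0,6m_0)$. It satisfies $\bar m\le24m_0\log_2(2k)$, so the corresponding $T$ is at least $N_s/m_0\ge1$. Hence $\tau:=4\sigma/T\le\tau_0$, by Lemma~\ref{lemOuter}a). Also $32\gamma\sqrt{N_s}\le4\gamma\sqrt N=\delta/(4\sigma)$. Thus \eqref{width} gives $\|Pg_j\|\le(\delta+Te_j)/(4\sigma)$, and Lemma~\ref{lemSub}a) gives
\[
d\le m_0+b/4.
\]
In step 4 we have $b\le2d+1$, so $d\le2m_0+1/2\le m$. This value of $m$ is therefore never doubled while $y$ and $N$ are unchanged. The guess starts from $1$ and returns to $1$ whenever $y$ or $N$ changes, so it cannot skip this value. Consequently $N$ is never doubled once $N\ge\bar N_s/2$, which proves the first claim.

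Now consider any oracle call of the phase, with its own $m$ and $N$. Take $A=P+(\gamma/G)(I-P)$. Since $\gamma\le G$, we have $V(A)\le k\log(G/\gamma)$. By \eqref{abd},
\[
\gamma\sum_j\lambda_j\le\frac{b\sigma}R\le\frac b{16},\qquad
\sum_j\frac{\lambda_je_j}{\tau_0}\le\frac{b\sigma}{\tau_0}\le bN_s^{3/2}.
\]
Using $\|Ag_j\|\le\gamma+\|Pg_j\|$ and \eqref{width} with $\tau=\tau_0$, we obtain $S(A)\le4bN_s^{3/2}\le12mN_s^{3/2}$. Lemma~\ref{lemSub}b) gives
\[
\Phi=a+V(H)\le3m+k\log(G/\gamma)+m\log(13N_s^{3/2}).
\]
The second claim follows from \eqref{mlog}, since $m$, $\bar m$ and $N_s$ are at most $\bar N_s$.
\end{proof}

Null calls raise $\Phi$. We next show that little of this gain is lost when the data of the subproblem change. Call two consecutive executions of step 5 a \emph{regular pair} if they belong to the same phase and have the same $N$.

\begin{lemma}\label{lemTransition}
Consider two consecutive executions of step 5. Let unprimed quantities refer to the subproblem that produced the first query, and primed quantities to the one that produced the second. Let $\Sigma$ be the sum of the values of $a$ at the shifts between them.
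\begin{enumerate}[a)]
\item If the pair is regular and the first call is null, then $\Phi'\ge\Phi+1/10-2\Sigma$.
\item If the pair is regular and the first call is serious, then $\Phi'\ge\Phi-13\bar m-2\Sigma$.
\item If the pair is not regular, then $\Phi'\ge\Phi-11(N+N')$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a regular pair, the subproblem solved immediately after the first call is subsequently changed only by shifts and by doublings of $m$. By Lemma~\ref{lemSub}d), these lose at most $2\Sigma$. After a null call, \eqref{slack} shows that the new cut has negative slack at $z$. So a) follows from Lemma~\ref{lemSub}c).

For the other parts, let $(w,A)$ solve any subproblem that occurs between the two calls, and mark its data by a superscript $+$. We consider only the cuts present before the first call. If that call is null, then $e_j^+=e_j$. If it is serious, then $e_j^+\le\alpha s_j(z)$ by \eqref{slack}. In either case $Te_j^+\le Te_j+s_j(z)$, and hence
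\[
\sigma^+\|Ag_j\|\le s_j^+(w)\le f(y)-h_j(w)+T^+e_j^+
\le s_j(w)+\delta+\frac{T^+}{T}\big(Te_j+s_j(z)\big).
\]
Multiply by $\lambda_j/\sigma$ and sum. By \eqref{kktw} and $b+d\le4m$,
\begin{equation}\label{Sbound}
\frac{\sigma^+}{\sigma}S(A)\le4m\Big(1+\frac{T^+}T\Big)+\frac{\ip{z-c}{w-z}}{\sigma^2}.
\end{equation}

For b), apply this to the subproblem immediately after the serious call. It has $\sigma^+=\sigma$, $c^+=c$ and $T^+/T=\bar m$. Since $\ip{z-c}{w-z}\le\|w-c\|^2/4$, Lemma~\ref{lemSub}b) gives
\[
V(H)\le V(A)+m\log(9\bar m)+\frac{\|w-c\|^2}{4\sigma^2}\le\Phi^++10\bar m,
\]
where the last step uses \eqref{mlog}. As $\Phi\le V(H)+3m$, part b) follows.

For c), take $(w,A)=(z',H')$. Since $R\le R'$, we have $\sigma/\sigma'\le\sqrt{N'}$ and $\|z'-z\|\le9R'/2=72\sigma'\sqrt{N'}$. Moreover, $T'/T\le N'$ and $\|z-c\|\le\sigma\sqrt{6m}$. Thus \eqref{Sbound} gives $1+S(H')/m\le200(N')^{3/2}$. By Lemma~\ref{lemSub}b) and \eqref{mlog},
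\[
\Phi-\Phi'\le3m+m\log200+\tfrac32(\bar m+N')\le11(N+N').
\]
\end{proof}

\begin{proposition}\label{propCount}
Under \eqref{Ns}, the EPL method finds an $\epsilon$-solution after
\[
\cO\Big(k\Lambda+\log(2k)\sum_sN_s\Big)
\]
oracle calls, where the sum is over the phases counted in Lemma~\ref{lemOuter}.
\end{proposition}

\begin{proof}
There are finitely many phases. By Lemmas~\ref{lemBasic}b) and \ref{lemBudget}, only finitely many steps can pass without an oracle call. It therefore suffices to bound the length of an arbitrary finite initial sequence of calls. Put $K=\sum_s\bar N_s$.

A serious call in phase $s$ lowers $f(y)$ by at least $\alpha\delta\ge\bar m\delta/(2\bar N_s)$. By Lemma~\ref{lemOuter}b), the sum of $\bar m$ over all serious calls is at most $144K$. In particular, there are at most $144K$ such calls. By Lemma~\ref{lemBasic}b), the sum of $a$ over all shifts is at most $256K$.

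Each combination of a phase and a value of $N$ occurs at most once at the first call of an irregular pair, and at most once at the second. The values of $N$ in phase $s$ sum to at most $2\bar N_s$. Hence the sum of $N+N'$ over irregular pairs, and also their number, is at most $4K$.

Let $t$ be the number of regular pairs that begin with a null call. Since $\Phi\ge0$, summing Lemma~\ref{lemTransition} shows that $\Phi\ge t/10-\cO(K)$ at the last call. On the other hand, $G/\gamma<32GD^*/\epsilon$, so Lemma~\ref{lemBudget} bounds this value by $\cO(k\Lambda+K)$. Thus $t=\cO(k\Lambda+K)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thmMain}
Let $f:\R^n\to\R$ be any convex function for which \eqref{problem} has a solution, and run the EPL method with inputs $\bar x$ and $\epsilon$.
\begin{enumerate}[a)]
\item The incumbent is an $\epsilon$-solution after $\cO(\cN\log(2\cN)\Lambda)$ oracle calls.
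\item Suppose that an integer $k\ge1$ and a number $N_0\ge k$ satisfy $\cE_k(N)\le(N_0/N)^2\epsilon$ for all $N\in[k,N_0]$. Then $\cO((N_0+k\Lambda)\log(2k))$ calls suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
For a), take $k=N_s=\cN$ in Proposition~\ref{propCount}. Condition \eqref{Ns} holds because $\nu_s>1$, and there are $\cO(\Lambda)$ phases.

For b), take $N_s=\max\{k,N_0/\sqrt{\nu_s}\}$, which satisfies \eqref{Ns}. The distinct values of $\nu_s$ exceed $1$ and differ by factors of two. Lemma~\ref{lemOuter}c) gives
\[
\sum_sN_s=\cO\Big(k\Lambda+N_0\sum_{i\ge0}(i+1)2^{-i/2}\Big)=\cO(k\Lambda+N_0).
\]
\end{proof}

The algorithm uses $\epsilon$ only to bound $R$ from below. As in \cite{CLOZ}, one may instead start from any radius $r_0\in(0,D^*]$, and leave $R$ unchanged when $\gamma$ is halved. The only change in the proof is the count of phases. Part a) then holds for all $\epsilon$ simultaneously, with $\Lambda+\log(D^*/r_0)$ in place of $\Lambda$.

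\subsection{Applications}\label{secApp}
We begin with moduli bounded by powers.

\begin{corollary}\label{corPoint}
Suppose that for each $y\in\Omega$ there are $m_y\le k$, $M_y\ge0$ and $\rho_y\in[0,1]$ with $\omega_{m_y}(y,\tau)\le M_y\tau^{1+\rho_y}$ for $0<\tau\le D^*$. Then the complexity of the EPL method is bounded by \eqref{pointwise}. In particular, if $X=\R^n$ and \eqref{holder} holds on $B(\bar x,4D^*)$, then it is bounded by \eqref{oldbound}.
\end{corollary}

\begin{proof}
Let $N_0$ be the larger of $k$ and the supremum in \eqref{pointwise}. For $N\in[k,N_0]$, the term $m=m_y$ in \eqref{defE} is at most
\[
m_y^{\rho_y}M_y(D^*)^{1+\rho_y}N^{-\frac{1+3\rho_y}2}
\le(N_0/N)^{\frac{1+3\rho_y}2}\epsilon\le(N_0/N)^2\epsilon.
\]
So Theorem~\ref{thmMain}b) applies.

Under \eqref{holder}, take $k=1$ and let $W$ be spanned by $f'(y)$. It remains to absorb $\Lambda$. For $x\in B(\bar x,3D^*)$, applying \eqref{holder} to a step of length $D^*$ along $-f'(x)$ gives
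\[
D^*\|f'(x)\|\le f(x)-f^*+M(D^*)^{1+\rho}.
\]
In particular $\|f'(x^*)\|\le M(D^*)^\rho$. Hence \eqref{holder} at $x^*$ gives $f-f^*=\cO(M(D^*)^{1+\rho})$ on $B(\bar x,4D^*)$. By convexity $G=\cO(M(D^*)^\rho)$, so $\Lambda$ is dominated by \eqref{oldbound}.
\end{proof}

The moduli can often be estimated directly, as in the next two examples.

\emph{Largest eigenvalue.} Let $f(x)=\lambda_{\max}(A_0+\mathcal Ax)$, where $A_0$ is symmetric, $\mathcal A$ is a linear map into the symmetric matrices, and $\|\mathcal Au\|_{\rm op}\le\|u\|$. Let $\Delta_r(y)$ be the gap between the first and the $(r+1)$st eigenvalue at $y$. Requiring the compression of $\mathcal Au$ to the top $r$ eigenvectors to vanish imposes at most $r^2$ linear conditions on $u$. For such $u$ with $\|u\|\le\tau\le\Delta_r/2$, the Rayleigh quotient gives
\[
f(y+u)-f(y)\le\max_{t\ge0}\{2\tau t-(\Delta_r-\tau)t^2\}\le2\tau^2/\Delta_r.
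\]
For larger $\tau$ the same final bound follows from Lipschitz continuity. For every $\bar r$ smaller than the order of the matrices, Corollary~\ref{corPoint} yields the complexity
\[
\cO\Big(\log(2\bar r)\big[\bar r^2\Lambda+D^*\sqrt{\chi/\epsilon}\,\big]\Big),\qquad
\chi:=\sup_{y\in\Omega}\min_{r\le\bar r}\frac{r^2}{\Delta_r(y)}.
\]
The position of the useful gap may vary with $y$, and the method never sees the matrices.

\emph{Locally few pieces.} Suppose that $B(y,\tau)$ is covered by $k$ sets, on each of which \eqref{holder} holds. Choose a point $x_i\in B(y,\tau)$ in each set that meets the ball, and let $W$ be spanned by the vectors $f'(x_i)$. For $u\perp W$, each cut at $x_i$ has the same value at $y+u$ as at $y$, and this value is at most $f(y)$. Hence
\[
\omega_k(y,\tau)\le\frac{M(2\tau)^{1+\rho}}{1+\rho}\le2M\tau^{1+\rho}.
\]
If every ball of radius $r$ centered in $\Omega$ has such a cover, then
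\[
\cN\le1+\max\Big\{k,\ (kD^*/r)^{2/3},\ \big(2k^\rho M(D^*)^{1+\rho}/\epsilon\big)^{\frac2{1+3\rho}}\Big\},
\]
whatever the total number of pieces. For $\rho=1$ the smooth rate is multiplied by the square root of the local number of pieces, compared with the linear factor in \cite{LZ1,LZ2}. (Those papers need the pieces to cover only $X$, so the comparison is for unconstrained problems.) For $M=0$ we obtain linear convergence at a dimension-free rate. The exponent $2/3$ is the one known from acceleration with a ball optimization oracle \cite{Ball}.

Finally, Theorem~\ref{thmMain} shows what every difficult function must contain.

\begin{corollary}\label{corStair}
For every integer $N\ge1$, either the EPL method finds an $\epsilon$-solution in $\cO(N\log(2N)\Lambda)$ calls, or there are $y\in\Omega$ and $v_0,\dots,v_N\in\R^n$ such that
\[
f(x)\ge f(y)+\max_{0\le m\le N}\Big\{\ip{v_m}{x-y}-\frac{m\epsilon}N\Big\},\qquad x\in\R^n,
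\]
and each $v_m$ with $m\ge1$ is at distance more than $\epsilon\sqrt N/D^*$ from the span of $v_0,\dots,v_{m-1}$.
\end{corollary}

\begin{proof}
If $\cN\le N$, use Theorem~\ref{thmMain}a). Otherwise some $y\in\Omega$ has $\omega_m(y,\tau_m)>\eta_m$ for all $m\le N$, where $\tau_m=mD^*/N^{3/2}$ and $\eta_m=m\epsilon/N$. Put $v_0=f'(y)$. Given $v_0,\dots,v_{m-1}$, there is $u$ orthogonal to them with $\|u\|\le\tau_m$ and $f(y+u)>f(y)+\eta_m$. Write the cut at $y+u$ as $f(y)+\ip g{x-y}-e$. Then $e\ge0$ and $\ip gu>\eta_m+e$.

Set $v_m=(1-t)v_0+tg$ with $t=\eta_m/(\eta_m+e)$. The same combination of the cuts at $y$ and $y+u$ gives the required minorant, since $te\le\eta_m$. Moreover $\ip{v_m}u>\eta_m$, so the distance in question exceeds $\eta_m/\tau_m=\epsilon\sqrt N/D^*$.
\end{proof}

\section{Lower complexity bounds for arbitrary profiles}\label{secLower}
In this section $X=\R^n$ and $\bar x=0$. A \emph{profile} is a sequence $\psi=(\psi_m)_{m\ge1}$ of functions $\psi_m:(0,\infty)\to[0,\infty]$ such that $\psi_m(\tau)/\tau$ is nondecreasing and $\psi_m(\tau)/\tau^2$ is nonincreasing. No relation between different $m$ is required.

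For a nonempty set $\cP$ of profiles, let $\cF(\cP)$ consist of the convex functions with the following property: for each $y\in\R^n$ there is $\psi\in\cP$ such that $\omega_m(y,\tau)\le\psi_m(\tau)$ for all $m$ and $\tau$. Given $D$ and $\epsilon$, let $\cN_\cP$ be the least positive integer $N$ with
\begin{equation}\label{NP}
\sup_{\psi\in\cP}\ \min_{1\le m\le N}\ \frac Nm\,\psi_m\Big(\frac{mD}{N^{3/2}}\Big)\le\epsilon,
\end{equation}
or $\infty$ if there is none. Every $f\in\cF(\cP)$ with $D^*\le D$ has $\cN\le\cN_\cP$. The EPL method therefore solves it in $\cO(\cN_\cP\log(2\cN_\cP)\Lambda)$ calls.

To match this bound, we need a hard function whose smoothness improves by a factor of about $m$ when $m$ directions are discarded, for all $m$ simultaneously. The classical constructions \cite{Nem,GN} use a maximum of shifted coordinates, possibly smoothed at one scale. We arrange the maximum as a binary tree and smooth each node at a scale equal to its size.

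For $\eta>0$, let
\[
\mu_\eta(s,t):=\max_{0\le\theta\le1}\{\theta s+(1-\theta)t+\eta\theta(1-\theta)\}.
\]
The maximizer $\theta$ is the projection of $\frac12+\frac{s-t}{2\eta}$ onto $[0,1]$. The function $\mu_\eta$ is convex and continuously differentiable, with gradient $(\theta,1-\theta)$. It is at least $\max\{s,t\}$, with equality when $|s-t|\ge\eta$. Moreover,
\begin{equation}\label{smax}
\mu_\eta(s+s',t+t')\le\mu_\eta(s,t)+\theta s'+(1-\theta)t'+\frac{(s'-t')^2}{4\eta}.
\end{equation}
Define $F_i:\R^{2^i}\to\R$ by $F_0(x)=-x$ and
\[
F_{i+1}(x,x'):=\mu_{2^{i+1}}\big(F_i(x),\ F_i(x')-(i+2)2^i\big).
\]
By induction, $F_i$ is convex and differentiable, and $-\nabla F_i(x)$ is a probability vector. In particular $F_i$ is $1$-Lipschitz, and $F_i(x+t\mathbf 1)=F_i(x)-t$, where $\mathbf 1$ is the vector of ones.

\begin{lemma}\label{lemTree}
Let $q=2^l$. The function $F_l$ has the following properties.
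\begin{enumerate}[a)]
\item $F_l(0)=0$, and $F_l(x)\ge-lq$ whenever the last coordinate of $x$ is zero.
\item If $x$ is supported on the first $t$ coordinates, where $0\le t<q$, then $\nabla F_l(x)$ is supported on the first $t+1$.
\item The moduli of $F_l$ satisfy $\omega_m(x,\tau)\le\min\{\tau,\ l\tau^2/(2m)\}$ for all $x$, $m$ and $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts a) and b) hold for $l=0$. Assume them for $l=i$. If the last coordinate of $x'$ is zero, then
\[
F_{i+1}(x,x')\ge-i2^i-(i+2)2^i=-(i+1)2^{i+1}.
\]
Suppose that $(x,x')$ is supported on the first $t<2^i$ coordinates. The first argument of $\mu_{2^{i+1}}$ is then at least $-i2^i$, and the second equals $-i2^i-2^{i+1}$. So $\theta=1$, the value is $F_i(x)$, and the gradient is $(\nabla F_i(x),0)$. This gives $F_{i+1}(0)=0$ and proves b) for such $t$. For $t\ge2^i$, apply the induction hypothesis to $x'$.

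For c), identify the nodes of the recursion with the dyadic intervals $J\subseteq\{1,\dots,q\}$. Let $\pi(J)$ be the mass that $-\nabla F_l(x)$ gives to $J$. It is the product of the weights $\theta$ or $1-\theta$ on the path from the root to $J$. When $x$ is replaced by $x+u$, the value at node $J$ changes by at most $\|u_J\|$, where $u_J$ is the restriction of $u$ to $J$. The last term of \eqref{smax} at node $J$ is therefore at most $\|u_J\|^2/(2|J|)$. Applying \eqref{smax} from the root downward gives
\begin{equation}\label{treebound}
F_l(x+u)-F_l(x)\le\ip{\nabla F_l(x)}u+\sum_{|J|\ge2}\frac{\pi(J)}{2|J|}\|u_J\|^2.
\end{equation}

We now use the argument of the dyadic maximal inequality. Call $J$ heavy if $\pi(J)>|J|/m$. The maximal heavy intervals are disjoint and have total mass at most $1$, so together they contain at most $m-1$ coordinates. Let $W$ be spanned by these coordinate vectors and $\nabla F_l(x)$. For $u\perp W$, the linear term and all heavy terms in \eqref{treebound} vanish. Each of the $l$ levels then contributes at most $\|u\|^2/(2m)$. The bound by $\tau$ is Lipschitz continuity.
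\end{proof}

\begin{theorem}\label{thmLower}
Let $\cP$ be any nonempty set of profiles, let $N$ be an integer with $32\le N<\cN_\cP$, and let $n\ge N$. For every deterministic first-order method there is a function $f\in\cF(\cP)$ on $\R^n$, with $D^*\le D$ and Lipschitz constant at most $\epsilon\sqrt N/D$, on which the method needs more than
\[
\frac{N}{32\log_2N}
\]
oracle calls to produce an $\epsilon$-solution.
\end{theorem}

\begin{proof}
Since \eqref{NP} fails at $N$, some $\psi\in\cP$ has $\psi_m(mD/N^{3/2})>m\epsilon/N$ for all $m\le N$. The two monotonicity conditions imply
\begin{equation}\label{psilower}
\psi_m(\tau)\ge\min\Big\{\frac{\epsilon\sqrt N}D\,\tau,\ \frac{\epsilon N^2}{mD^2}\,\tau^2\Big\},
\qquad m\le N,\quad\tau>0.
\end{equation}
Let $q=2^l$ be the largest power of two with $16lq\le N$. Then $l\ge1$ and $q>N/(32(l+1))\ge N/(32\log_2N)$. Put $\beta=lq$. For a matrix $O\in\R^{n\times q}$ with orthonormal columns $o_1,\dots,o_q$, define
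\[
f(x):=\frac{2\epsilon}\beta\max\Big\{F_l\Big(\frac{2\beta\sqrt q}D\,O^Tx\Big),\ -2\beta\Big\}.
\]
Its minimum $-4\epsilon$ is attained at $DO\mathbf 1/\sqrt q$, so $D^*\le D$. Its Lipschitz constant is at most $4\epsilon\sqrt q/D\le\epsilon\sqrt N/D$. Taking the maximum with a constant does not increase the moduli. Lemma~\ref{lemTree}c) therefore gives
\[
\omega_m(y,\tau)\le\min\Big\{\frac{4\epsilon\sqrt q}D\,\tau,\ \frac{4\epsilon l^2q^2}{mD^2}\,\tau^2\Big\}
\]
at every $y$. By \eqref{psilower}, this is at most $\psi_m(\tau)$ for $m\le N$. For $m>N$ we have $\omega_m=0$, since $f$ depends on only $q$ linear forms. Thus $f\in\cF(\cP)$ for every choice of $O$.

We choose $O$ by the standard resisting oracle \cite{NY,CDHS}. When the method proposes its $t$th point $x_t$, $t\le q$, choose a unit vector $o_t$ orthogonal to $o_1,\dots,o_{t-1}$ and to $x_1,\dots,x_t$. This is possible because $n\ge2q$. Then $O^Tx_t$ is supported on the first $t-1$ coordinates. By Lemma~\ref{lemTree}a), the constant branch of $f$ is inactive near $x_t$, and $f(x_t)\ge-2\epsilon=f^*+2\epsilon$. By Lemma~\ref{lemTree}b), the value and gradient at $x_t$ depend only on $o_1,\dots,o_t$. So the answers are consistent with the final $O$. Treating the output as one more proposed point, we conclude that $q-1$ calls do not suffice.
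\end{proof}

Theorems~\ref{thmMain} and \ref{thmLower} show that the EPL method is optimal on every class $\cF(\cP)$ in high dimension, within a factor $\cO(\Lambda\log^2(2\cN_\cP))$. Two special cases show how regularity assumptions combine.

First, let $\cP$ consist of the single profile $\psi_m(\tau)=L_m\tau^2$. Up to logarithmic factors the complexity is
\[
\min_{m\ge1}\max\{m,\ D\sqrt{mL_m/\epsilon}\}.
\]
Thus smoothness in all codimensions at once is worth no more than smoothness in the best one.

Second, the left side of \eqref{NP} is nonincreasing in $N$, so $\cN_{\cP\cup\cP'}=\max\{\cN_\cP,\cN_{\cP'}\}$. Letting different points satisfy different assumptions therefore costs only as much as the worst assumption. For example, let $\psi'_m(\tau)=L\tau^2$ for all $m$, and let $\psi''_m$ be $\infty$ for $m<k$ and $0$ for $m\ge k$. Then
\[
\cN_{\{\psi',\psi''\}}=\max\big\{k,\lceil D\sqrt{L/\epsilon}\,\rceil\big\},\qquad
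\cN_{\{\max(\psi',\psi'')\}}=\max\big\{k,\lceil D\sqrt{kL/\epsilon}\,\rceil\big\}.
\]
By Theorem~\ref{thmLower}, any analysis that replaces these two profiles by a common upper bound loses a factor $\sqrt k$ for small $\epsilon$, up to logarithms. The pointwise minimum in \eqref{defE} avoids this loss.

\section{Concluding remarks}
We have extended the uniform optimality of bundle-level methods from H\"older classes to all classes defined by pointwise profiles. The extension costs logarithmic factors in general, and nothing under the hypothesis of \cite{CLOZ}. The upper bound applies to each convex function individually and uses no problem parameters.

Several questions remain open. The logarithmic gap between Theorems~\ref{thmMain} and \ref{thmLower} is not closed. The lower bound covers neither randomized methods nor moduli that grow faster than quadratically, although the upper bound allows such moduli. We have not exploited growth conditions. Finally, it would be useful to obtain the same oracle complexity with the limited memory and inexpensive subproblems of FAPL.

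\end{document}
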